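# A cube-root law for momentum in low-rank training

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is used in low-rank training to save gradient evaluations, and dynamical low-rank methods are designed so that their guarantees survive small singular values. We determine how much acceleration is compatible with this robustness. Consider networks whose layer ranks add up to $r$. In the worst case, the best deterministic method reaches an $\varepsilon$-stationary point after $\varepsilon^{-2+3^{-r}/4+o(1)}$ gradient evaluations if the loss has Lipschitz gradient and Hessian, and after $\varepsilon^{-2+3^{-r}+o(1)}$ if it is quadratic. Each unit of rank therefore takes the cube root of the best possible speedup over projected gradient descent. The upper bound is attained by a multilevel method whose constants depend neither on singular values nor on layer widths. The lower bound needs only $r$ layers of rank one, and in the quadratic case it holds for strongly convex least squares.

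## 1 Introduction

Low-rank layers reduce the cost of training and finetuning neural networks [2, 3]. They also make optimization harder, because the curvature of the fixed-rank manifold grows like the inverse of the smallest singular value. Dynamical low-rank training addresses this with *robust* integrators, whose error constants do not involve that singular value [3, 4].

Schotthöfer, Klein and Kusch [1] brought momentum into this framework. They derived low-rank heavy ball and Adam methods, reported faster convergence in experiments, and gave a robust finite-time error bound relative to a projected momentum flow. That bound assumes a small normal component of the gradient and gives no iteration count. It leaves open the question behind their construction: can momentum provably reach a low-rank stationary point faster than gradient descent, with a guarantee that remains robust?

Without rank constraints, the benefit of momentum is understood. A Lipschitz Hessian improves the cost from $\varepsilon^{-2}$ to $\varepsilon^{-7/4}$ [5, 6]. Following [7], this exponent was recently proved optimal [8, 9]. The rate extends to manifolds [10], but with curvature and smoothness constants that blow up near rank-deficient matrices.

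On bounded-rank matrices, even convergence to stationary points is delicate [11]. There are now first-order methods that achieve it, some with $\varepsilon^{-2}$-type rates [12] and some with momentum [13]. For general constraint sets, the $\varepsilon^{-2}$ barrier persists despite higher-order smoothness [14]. To our knowledge, no robust exponent below $2$ was known for general losses on bounded-rank matrices, and no lower bound separated this problem from the unconstrained one.

We prove matching bounds. Robust acceleration is possible for every fixed architecture. However, the best possible gain in the exponent shrinks by a factor of three with each additional rank-one layer. In particular, the usual reduction to a single layer loses essential information about complexity.

Several ingredients come from earlier work. Converting a failure of convexity into a long step, and cancelling cubic terms by stepping in both directions, are ideas of [5]. Our hard instance uses a version of the scalar potential of [7], the resisting rotations of [7, 15], and linear chains between nonlinear sites as in [8]. The new ingredients are a count of the scales that a singular value can obstruct, and a polynomial counter that can be embedded in a fixed number of rank constraints.

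Section 2 states the results. Section 3 constructs the method and Section 4 the hard loss. The proofs are in Appendix A.

## 2 The cost of robust low-rank training

The parameters are $W=(W_0,W_1,\dots,W_L)$. The vector $W_0$ collects unconstrained parameters, such as biases and uncompressed layers. The feasible set is
$$\mathcal M=\{W:\operatorname{rank}W_l\le r_l,\ l=1,\dots,L\},\qquad r=r_1+\dots+r_L,$$
where each $r_l\ge1$. We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm.

A loss $\mathcal L$ on the ambient space is *admissible* if its gradient is $\beta$-Lipschitz, its Hessian is $\rho$-Lipschitz, and the given initial point $W^0\in\mathcal M$ satisfies $\mathcal L(W^0)-\inf_{\mathcal M}\mathcal L\le\Delta$.

A direction $\dot W$ is *tangent* if each $\dot W_l$ with $l\geq1$ has the form $MW_l+W_lM'$. Let $P(W)$ be the orthogonal projector onto these directions. We call $W\in\mathcal M$ *$\varepsilon$-stationary* if
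$$\|P(W)\nabla\mathcal L(W)\|\le\varepsilon,\qquad \|\nabla_l\mathcal L(W)\|_2\le\varepsilon+8\beta\,\sigma_{r_l}(W_l)\quad(l\ge1).\tag{1}$$

The first condition is the approximate form of the optimality condition in [1]. On its own, it can hold along sequences that converge to non-stationary, rank-deficient points [11]. The second condition excludes this by forcing the gradient of a rank-deficient layer to vanish in the limit. Global minimizers satisfy (1) with $\varepsilon=0$, by Lemma 1. Our results also hold with any larger constant in place of $8$.

A *query* returns $\mathcal L(W)$ and $\nabla\mathcal L(W)$ at a point whose matrices have rank at most $\bar r$. Here $\bar r\ge\max_l r_l$ is any bound independent of the layer widths. This model includes full-batch LoRA with heavy ball or Adam, and both methods of [1] with a rank cap, once their random seeds are fixed.

Fix $\beta,\Delta,\delta>0$, $\rho\ge0$ and the ranks. Put $\alpha=1/4$ if $\rho>0$, and $\alpha=1$ if $\rho=0$.

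**Theorem 1 (Robust acceleration).** *For every admissible loss and all sufficiently small $\varepsilon$, Algorithm 1 returns an $\varepsilon$-stationary point after*
$$O\big(\varepsilon^{-2+\alpha3^{-r}-\delta}\big)$$
*queries, all at points of $\mathcal M$. The constant and the threshold on $\varepsilon$ depend only on $\beta,\rho,\Delta,r,\delta$.*

**Theorem 2 (Lower bound).** *Let $L\ge1$. For all sufficiently small $\varepsilon$ and every $\bar r$, there are dimensions and an initial point such that every deterministic method needs at least*
$$\varepsilon^{-2+\alpha3^{-L}+\delta}$$
*queries to return an $\varepsilon$-stationary point of some admissible loss. For $\rho=0$, this loss is a strongly convex quadratic.*

The exponents match for rank-one layers, and hence for the worst architecture of total rank $r$. The table lists them, with the known unconstrained values for comparison.

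| Total rank | $0$ | $1$ | $2$ | $r$ |
|---|---|---|---|---|
| Lipschitz Hessian | $7/4$ | $23/12$ | $71/36$ | $2-3^{-r}/4$ |
| Quadratic | $1$ | $5/3$ | $17/9$ | $2-3^{-r}$ |

From now on we replace $\mathcal L(W)$ by $\beta\varepsilon^{-2}\mathcal L(\varepsilon W/\beta)$, so that the gradient Lipschitz constant and the tolerance both equal one. The initial gap is then at most $E$, and the Hessian is $Q^{-2}$-Lipschitz, where
$$E=\beta\Delta/\varepsilon^2,\qquad Q=\min\{E,\ \beta/\sqrt{\rho\varepsilon}\}.$$
Projected gradient descent costs $O(E)$ queries. Since $\sqrt Q=\Theta(\varepsilon^{-\alpha})$, the theorems say that the unconstrained speedup $\sqrt Q$ becomes $(\sqrt Q)^{3^{-r}}$.

Asymptotic notation refers to $\varepsilon\to0$. Constants may depend on the fixed parameters, but not on dimensions, losses or points.

## 3 A robust accelerated method

In these units, gradient descent gains an amount $e$ of loss within distance $O(e)$. On that scale, a singular value $\sigma\ll\sqrt e$ can be frozen at negligible cost. A singular value $\sigma\gg e^{3/2}$ contributes only terms of degree at most three, up to an error $e^4/\sigma^2\ll e$. Thus $\sigma$ obstructs acceleration only when
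$$\sigma^{2/3}\lesssim e\lesssim\sigma^2.\tag{2}$$
The upper endpoint is the cube of the lower one. Our method accelerates on all the remaining scales.

Define
$$\mathcal G(W)^2=4\max_{Y\in\mathcal M}\big(-\langle\nabla\mathcal L(W),Y-W\rangle-\|Y-W\|^2\big).$$
A maximizer $W^+$ is the projected gradient step, obtained by truncating $W-\frac12\nabla\mathcal L(W)$.

For a fixed integer $K$, set
$$B=Q^{1/(K+5)},\qquad e_k=B^k,\qquad\gamma_k=2\cdot300^k.$$
A level $k\in\{1,\dots,K\}$ is *separated* at $W$ if no singular value of any layer lies in $[e_k^{1/2}/B,\ B^7e_k^{3/2}]$. It is *open* if, in addition, $\mathcal G(W)^2\le4e_k$.

At an open level, write $W_l=\operatorname{diag}(\Sigma,\Sigma')$ in singular bases, where $\Sigma$ contains the singular values above this interval. Define, layer by layer,
$$x_l=\begin{pmatrix}A&Y\\X&0\end{pmatrix},\qquad \mathcal R(x)_l=\begin{pmatrix}\Sigma+A&Y\\X&\Sigma'+X(\Sigma+A)^{-1}Y\end{pmatrix},$$
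and put $\mathcal R(x)_0=W_0+x_0$. The directions $x$ form a linear space $\mathcal T$. The Schur complement formula shows that $\mathcal R(x)\in\mathcal M$.

Let $g$ and $H$ be the gradient and Hessian at zero of
$$\varphi(x)=\mathcal L(\mathcal R(x))-\mathcal L(W).$$
Products with $H$ are computed by finite differences. With $e=e_k$, $\mu=1/(48^2\gamma_{k-1}^2e)$ and $H_\mu=H+2\mu I$, we use two routines.

**`accelerate` at $W$.** Run $\Theta(\sqrt e\log B)$ Lanczos steps for $H$, starting from $g$.

1. If the Krylov space contains a unit vector $v$ with $\langle v,Hv\rangle\le-\mu$, move to the better of $\mathcal R(\pm Bev)$.
2. Otherwise, use Chebyshev iteration, a heavy ball recursion with varying coefficients, to find $x^\circ$ in that space with $\|H_\mu x^\circ+g\|\le1/B$. Put $\omega=\langle x^\circ,H_\mu x^\circ\rangle$. If $\omega\ge8e$, let $x=\sqrt{8e/\omega}\,x^\circ$ and move to the better of $\mathcal R(x/2)$ and $\mathcal R(-x)$.
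3. If $\omega<8e$, do not move. Store $(W,g,x^\circ)$ as the *checkpoint* of level $k$, with value $v_k=\mathcal L(W)$.

**`extrapolate` at $W'$.** Use $W,g,x^\circ$ and $\mathcal R$ from the checkpoint. Let $x'$ be the projection of $W'-W$ onto $\mathcal T$, and let $v$ be the unit vector along $12e\,x'/|\langle g,x'\rangle|-x^\circ$. Move to the best of $\mathcal R(\pm Bx')$ and $\mathcal R(\pm Bev)$. Omit the last two candidates if $v$ is undefined.

A checkpoint is *live* while the current loss exceeds $v_k-Be_k$.

> **Algorithm 1: Single iteration at $W$.**
>
> 1. Compute $W^+$. If $\mathcal G(W)\le1$, return $W$.
> 2. Visit the open levels $k$ in decreasing order. End the iteration as soon as a move is made.
>    - If level $k$ has no live checkpoint, call `accelerate`.
>    - Otherwise, if $\mathcal L(W)\le v_k-200e_k$, call `extrapolate`.
> 3. If no move was made, move to $W^+$.

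We run the algorithm with $\varepsilon/\sqrt2$ in place of $\varepsilon$ in the normalization. By Lemma 1, its output then satisfies (1).

## 4 A hard low-rank loss

We now show that a single singular value can obstruct the whole range (2). Fix a small $\eta>0$ and use new parameters
$$B=E^\eta,\qquad n=\lfloor B/\log B\rfloor,\qquad\lambda=B^{-8},\qquad\Lambda=B^{100},$$
$$u=\min\{Q,E/\Lambda^{11}\}^{3^{-L}},\qquad m=\lceil\sqrt u\rceil,\qquad w_k=\Lambda^5uB^k.$$
Let $K$ be the largest integer with $w_K\le E/\Lambda^7$. For small $\eta$ we have $1\le K\le1/\eta$.

### A polynomial counter

Build an ordered tree whose root is a *regular* node of level $K+1$. Each regular node of level $k\ge1$ has $n$ regular children followed by one *carry* child, all of level $k-1$. Other nodes have no children.

Number the nodes $0,\dots,N$ in preorder. Write $k(i)$ for the level of node $i$ and $a(i)$ for its parent. Node $N$ is the carry child of the root. The successor of any other node is:

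- its first child, if it is regular and has positive level;
- its next sibling, if it is regular and has level zero;
- its parent's next sibling, if it is a carry node.

Consecutive nodes therefore differ in level by at most one.

Let $\mathcal B(i)=\{b>i:k(b)=k(i)+1\}$. Put $g_i=0$ at level $K$, and at lower levels put
$$g_i=(1-\xi_{a(i)}^2)^2+\sum_{b\in\mathcal B(i)}\xi_b^4.$$
With $\xi_0=1$, define
$$F(\xi)=\sum_{i=1}^Nw_{k(i)}\Big[\xi_i^4-\tfrac43\xi_i^3+4g_i\xi_i^2+\lambda(\xi_i-\xi_{i-1})^2\Big].\tag{3}$$

Each variable acts as a switch that is triggered by its predecessor. The gate $g_i$ resets it once the counter has moved past its parent. Only $O(n)$ switches are on at a time, although there are more than $n^{K+1}$ in total. This allows a fixed number of rank constraints to supply the nonlinearity of $F$.

### Realization by rank constraints

We first take all $r_l=1$. Lemma 7 extends the construction to arbitrary ranks.

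**Coordinates.** Divide the link from node $i-1$ to node $i$ into $m_i$ segments. Take $m_i=m$ if both ends have level zero, and $m_i=1$ otherwise. Let $t_i=m_1+\dots+m_i$ and $T=t_N$.

For a dimension $\bar n\ge T$ chosen later, introduce vectors $\xi^k,p^k,y\in\mathbb R^{\bar n}$ for $0\le k\le K$, and set
$$W_0=\Big(\big(\tfrac{w_k}\Lambda\xi^k,\ \tfrac{w_k}\Lambda p^k\big)_{k},\ \sqrt{w_0m}\,y\Big).$$
The variables $\xi_i$ and $p_i$ are coordinate $t_i$ of $\xi^{k(i)}$ and $p^{k(i)}$. For $0<j<m_i$, the variable $y_{i,j}$ is coordinate $t_{i-1}+j$ of $y$. All other coordinates are *idle*. With $y_{i,0}=\xi_{i-1}$ and $y_{i,m_i}=\xi_i$, the chain energy is
$$\mathcal C=\lambda\sum_iw_{k(i)}m_i\sum_{j=1}^{m_i}(y_{i,j}-y_{i,j-1})^2+w_0\|y_{\rm idle}\|^2.$$

**Level energies.** Let $z_k=(\xi^k,p^k,p^{k+1})$, with $p^{K+1}=0$. For a matrix $Z$ of the same shape as $z_kz_k^\top$, label rows and columns by the variables in $z_k$. Let $\operatorname{tr}_\xi Z$ be the trace of its $(\xi^k,\xi^k)$ block. Define the convex quadratic
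$$\begin{aligned}q_k(z_k,Z)={}&\sum_{k(i)=k}\Big[(p_i-\tfrac23\xi_i)^2+\Lambda\big(p_i-Z[\xi_i,\xi_i]\big)^2\Big]\\&+4\sum_{k(i)=k<K}\Big[\big(\xi_i-Z[p_{a(i)},\xi_i]\big)^2+\sum_{b\in\mathcal B(i)}Z[p_b,\xi_i]^2\Big]\\&+\|\xi^k_{\rm idle}\|^2+\Lambda\|p^k_{\rm idle}\|^2-\tfrac49\operatorname{tr}_\xi Z+\lambda\|Z\|^2.\end{aligned}$$

**Layers.** Layer $l$ *hosts* the levels
$$I_l=\{k\le K:u^{3^{l-1}}\le w_k/\Lambda^5<u^{3^l}\}.$$
Put $s_l=\Lambda^5u^{3^l/2}$, and $\ell_k=(s_l^2\Lambda w_k)^{1/4}$ for $k\in I_l$. Then $\Lambda^5w_k\le s_l^2\le w_k^3/\Lambda^5$, which is the range (2) with a margin. Consequently,
$$\sqrt{\Lambda w_k}=\ell_k^2/s_l\le\ell_k\le\min\{s_l,w_k\}/\Lambda.\tag{4}$$
Name the blocks of the layer by
$$W_l=\begin{pmatrix}s_lS_l&(\ell_kY_k^\top)_{k\in I_l}\\(\ell_kX_k)_{k\in I_l}&(\ell_k\ell_{k'}Z_{kk'}/s_l)_{k,k'\in I_l}\end{pmatrix},$$
where $S_l$ is a scalar and $X_k,Y_k\in\mathbb R^{3\bar n}$. Rank at most one implies
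$$S_lZ_{kk'}=X_kY_{k'}^\top.\tag{5}$$

**Unhosted levels.** These occur only if $\rho>0$, and they satisfy $w_k\ge\Lambda^5Q$. For them, the loss itself supplies the nonlinearity. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put
$$\chi_k=\chi(\|z_k\|^2/B^{12}),\qquad\widehat q_k=\chi_k\,q_k(z_k,z_kz_k^\top)+(1-\chi_k)\Lambda^2\|z_k\|^2.$$

The hard loss is
$$\begin{aligned}\mathcal L={}&\mathcal C+\sum_{k\text{ unhosted}}w_k\widehat q_k+\sum_ls_l^2(S_l-1)^2+\lambda\sum_l\sum_{k\ne k'\in I_l}w_{\min(k,k')}\|Z_{kk'}\|^2\\&+\sum_{k\text{ hosted}}\Big[\ell_k^2\|X_k-z_k\|^2+\ell_k^2\|Y_k-z_k\|^2+w_kq_k(z_k,Z_{kk})\Big].\end{aligned}\tag{6}$$

Lemmas 4 and 6 show that every approximately stationary point of (6) has $\xi_N\approx1$. After a suitable rotation, a deterministic method needs $T$ queries to discover this coordinate.

## 5 Conclusion

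Robustness to small singular values is compatible with acceleration, and its worst-case price is a cube root of the speedup per unit of rank. For networks with many low-rank layers, no deterministic optimizer can guarantee an exponent appreciably better than that of projected gradient descent.

The results concern exact gradients and query counts. Algorithm 1 uses truncated singular value decompositions and Krylov bases, and we make no claim about its practical speed. Randomized lower bounds remain open. So does the exact exponent for a prescribed architecture with some $r_l>1$, which lies between $2-\alpha3^{-L}$ and $2-\alpha3^{-r}$.

## A Numerical Analysis

### A.1 The upper bound

We use the notation of Section 3.

**Lemma 1 (Projected gradient step).** *For $W\in\mathcal M$ and $\mathcal G=\mathcal G(W)$,*
$$\mathcal L(W^+)\le\mathcal L(W)-\tfrac14\mathcal G^2-\tfrac12\|W^+-W\|^2,$$
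$$\|P(W)\nabla\mathcal L\|\le\sqrt2\,\mathcal G,\qquad\|\nabla_l\mathcal L\|_2\le\mathcal G+8\sigma_{r_l}(W_l).$$

*Proof.* The first inequality follows from smoothness.

For the second, let $U,V$ be orthonormal bases of the column and row spaces of a layer. Its tangent space is the orthogonal sum of $\{UU^\top M\}$ and $\{(I-UU^\top)MVV^\top\}$. Collect these over the layers, and include the unconstrained directions in the first subspace. Translating $W$ along either subspace stays in $\mathcal M$. Each of the two gradient components therefore has norm at most $\mathcal G$.

For the third, put $b=\|\nabla_l\mathcal L\|_2$ and $\sigma=\sigma_{r_l}(W_l)$, and assume $b>8\sigma$. Remove the $r_l$-th singular component of $W_l$, and subtract $b/2-\sigma$ times the leading singular dyad of the gradient. This feasible point gives $\mathcal G^2\ge b(b-8\sigma)\ge(b-8\sigma)^2$. ∎

**Lemma 2 (Cubic model).** *Let level $k$ be open at $W$, and put $e=e_k$ and $R=B^3e$. Then $\|g\|=O(\sqrt e)$ and $\|H\|_2=O(1)$. Uniformly for $\|x\|\le R$, we have $\|\mathcal R(x)-W\|\le2\|x\|$ and*
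$$\varphi(x)=q(x)+c(x)+o(e),\qquad q(x)=\langle g,x\rangle+\tfrac12\langle x,Hx\rangle,\tag{7}$$
*where $c$ is a cubic form. If level $k$ is also open at $W'$ and $\|W'-W\|\le R$, then the projection $x'$ of $W'-W$ onto $\mathcal T$ satisfies*
$$\varphi(x')\le\mathcal L(W')-\mathcal L(W)+o(e).\tag{8}$$

*Proof.* Layers with empty $\Sigma$ are left unchanged by $\mathcal R$. In any other layer, let $\sigma>B^7e^{3/2}$ be the smallest singular value of $\Sigma$. Since $R/\sigma=o(1)$, the Neumann series gives
$$X(\Sigma+A)^{-1}Y=N_2(x)+N_3(x)+N_4(x).$$
Here $N_2$ and $N_3$ are homogeneous of degrees two and three, and $N_j$ has nuclear norm $O(\|x\|^j/\sigma^{j-1})$. Lemma 1 gives $\|\nabla_l\mathcal L(W)\|_2=O(\sigma)$ and $\|g\|\le\sqrt2\,\mathcal G$. The bounds on $g$, $H$ and $\mathcal R$ follow.

Substitute this expansion into the second-order Taylor expansion of $\mathcal L$. Apart from the terms of degree at most three, each layer contributes $O(R^4/(B^{14}e^3))=O(e/B^2)$. The Taylor remainder is $O(R^3/Q^2)=O(e/B)$, because $e\le Q/B^5$. This proves (7).

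For (8), let $j$ be the size of $\Sigma$, and let $Z'$ be the Schur complement of the leading $j\times j$ block of $W'_l$. Then
$$\mathcal R(x')_l-W'_l=\operatorname{diag}(0,\Sigma'-Z').$$
This vanishes if $j=r_l$. If $j<r_l$, Weyl's inequality gives $\sigma_{j+1}(W'_l)<\sqrt e/B+R$. Separation at $W'$ then forces $\sigma_{j+1}(W'_l)<\sqrt e/B$.

Block elimination reduces $W'_l$ to $\operatorname{diag}(\Sigma+A,Z')$ with factors $I+o(1)$, and $\|Z'\|_2=O(R)$ is smaller than the singular values of $\Sigma+A$. Hence $\|Z'\|_2=O(\sqrt e/B)$. Thus $\Sigma'-Z'$ has rank at most $2r$ and nuclear norm $O(\sqrt e/B)$.

In these layers, Lemma 1 gives $\|\nabla_l\mathcal L(W')\|_2=O(\sqrt e)$. Smoothness at $W'$ now yields (8), with error $O(e/B)$. ∎

A *level-$k$ move* lowers the loss by some $d\ge e_k$ and has length at most $\gamma_kd$.

**Lemma 3 (The two routines).** *Let level $k$ be open at $W$, and put $e=e_k$.*

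*(a) `accelerate` uses $O(\sqrt e\log B)$ queries, and any move it makes is a level-$k$ move.*

*(b) Suppose it stores a checkpoint. Let level $k$ be open at $W'$, with*
$$d=\mathcal L(W)-\mathcal L(W')\in[200e,Be],\qquad\|W'-W\|\le\gamma_{k-1}d.$$
*Then `extrapolate` makes a level-$k$ move from $W'$ that gains at least $Be$.*

*Proof.* We first account for finite differences. The bounds in Lemma 2 show that $\nabla^2\varphi$ is $O(1)$-Lipschitz near zero. One query therefore approximates a product $Hv$, for a unit vector $v$, to any prescribed accuracy $\zeta$.

Run $J$ Lanczos steps with full orthogonalization, and complete the resulting vectors to an orthonormal basis. In this basis, replace the entries of $H$ on and below the diagonal in the first $J$ columns by their computed values, and extend symmetrically. The vectors are exact Lanczos vectors of this new matrix, which differs from $H$ by at most $\sqrt{2J}\,\zeta$. Choose $\zeta$ to make this at most $R^{-2}$. Then (7) also holds for the new matrix, which we again call $H$.

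Equation (7) gives two identities in which the cubic term cancels:
$$\varphi(x)+\varphi(-x)=\langle x,Hx\rangle+o(e),\qquad8\varphi(x/2)+\varphi(-x)=3q(x)+o(e).\tag{9}$$
In particular, if $v$ is a unit vector with $\langle v,Hv\rangle\le-\mu$, then
$$\min_\pm\varphi(\pm Bev)\le-\Omega(B^2e).\tag{10}$$

*(a)* In the first case of the routine, (10) gives a level-$k$ move.

Otherwise, the compression of $H_\mu$ to the Krylov space has spectrum in $[\mu,C]$ with $C=O(1)$. For such a spectrum, $J$ Chebyshev steps reduce the residual by a factor of at most $2\exp(-2J\sqrt{\mu/C})$ [16]. As long as the degree is below the number of Lanczos steps, the compressed and uncompressed residuals coincide. Thus $O(\sqrt e\log B)$ steps suffice to find $x^\circ$.

Write $q_\mu(x)=q(x)+\mu\|x\|^2$. For $\|x\|=O(e)$, the residual bound gives
$$q_\mu(x)=\tfrac12\langle x-x^\circ,H_\mu(x-x^\circ)\rangle-\tfrac12\omega+o(e).\tag{11}$$
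If $\omega\ge8e$, put $t=\sqrt{8e/\omega}\le1$ and $x=tx^\circ$. Then $\|x\|^2\le8e/\mu$ and
$$q(x)\le-t\omega+\tfrac12t^2\omega+o(e)\le-4e+o(e).$$
By (9), the move gains at least $e$. Its length is at most $2\sqrt{8e/\mu}\le300\gamma_{k-1}e=\gamma_ke$.

*(b)* Put $a=\langle g,x'\rangle$, $b=\frac12\langle x',Hx'\rangle$ and $c=c(x')$. By (7) and (8), $a+b+c\le-0.9d$. There are three cases.

- **$-a\ge\max\{d/4,|c|\}$.** Then $b\le2|a|$, and $t=12e/|a|$ is at most $1/4$. Hence $q(tx')\le-6e$ and $\|tx'\|\le48\gamma_{k-1}e$, so $q_\mu(tx')\le-5e$. Since $\omega<8e$, equation (11) shows that $tx'-x^\circ$ is a direction of negative curvature for $H_\mu$. Thus (10) applies to the vector $v$ of the routine.
- **$b\le-d/4$.** By (9), $\min_\pm\varphi(\pm Bx')\le-B^2d/4+o(e)$.
- **Neither of these holds.** Then $|c|\ge d/4$, since otherwise $a+b+c>-3d/4$. It follows that $|a|\le|c|$ and $b\le2|c|$. Therefore
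$$\min_\pm\varphi(\pm Bx')\le|c|(B+2B^2-B^3)+o(e)\le-B^2d/4.$$

All trial directions have norm at most $R$. In each case the best candidate gains $\Omega(B^2e)$ relative to $W$, and hence also relative to $W'$.

It remains to bound the length. In the last two cases, every candidate is at distance $O(Bd)$ from $W'$, and the gain is $\Omega(B^2d)$. In the first case, (9) shows that the gain is at least $\mu B^2e^2/4$. If the selected point is $\mathcal R(\pm Bev)$, its distance from $W'$ is $O(Be)$, as required. The points $\mathcal R(\pm Bx')$ can be farther away. We therefore specify that "best" in `extrapolate` means the lowest loss *among the candidates that are level-$k$ moves from $W'$*. This can be checked from the four queried values. The estimates above exhibit such a candidate with gain at least $Be$ in every case. ∎

**Proof of Theorem 1.** By Lemma 1, a projected gradient step taken by the algorithm has length at most $\gamma_0$ times its gain.

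While a level-$k$ checkpoint is live, all moves since its creation are projected gradient steps or have level below $k$. Indeed, a higher-level move or a level-$k$ extrapolation gains at least $Be_k$. By induction over the iterations and the triangle inequality, the hypotheses of Lemma 3(b) hold at every call of `extrapolate`.

*Number of separated levels.* Let $U$ be the number of separated levels at a point. A singular value $\sigma$ obstructs level $k$ exactly when
$$B^{k/2-1}\le\sigma\le B^{3k/2+7}.$$
These levels form an interval. If it contains $j+1$, it ends no later than $3j+19$.

Scan the levels upward, with $j$ levels already passed. A separated level increases $j+10$ by one. Skipping to the end of an obstructed interval at most triples $j+10$, and this happens at most $r$ times. Therefore
$$K+10\le3^r(U+10),\qquad\text{so}\qquad B^U\ge Q^{3^{-r}}B^{-10}.\tag{12}$$

*Events.* A call of either routine at level $j$ is an event of class $j$. A projected gradient step is an event whose class is the largest $j\in\{1,\dots,K\}$ with $\mathcal G^2>4e_j$, or zero if there is none. An event of class $j$ costs $O(B^{j/2}\log B)$ queries. Events of the same kind and class occur at loss values at least $e_j/4$ apart.

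At an event of class $j$, every separated level $k>j$ is open and has been visited without a move. The current loss therefore lies in a window $(v_k-200e_k,v_k]$. Successive checkpoint values at level $k$ differ by at least $e_{k+1}$. Hence the level-$k$ windows inside any interval of length $e_{k+1}$ can be covered by $O(1)$ intervals of length $e_k$.

*Counting.* Fix $j$ and the set $\mathcal P$ of separated levels above $j$. Cover the range of loss values by $O(E/e_{K+1})$ intervals of length $e_{K+1}$, and refine this cover for $k=K,\dots,j+1$. Each interval is replaced by $O(1)$ intervals of length $e_k$ if $k\in\mathcal P$, and by $O(B)$ otherwise. Each final interval contains $O(B)$ events of class $j$.

There are thus $O(EB^{-j-|\mathcal P|})$ such events. Their total cost is
$$O\big(EB^{-(j+|\mathcal P|)/2}\log B\big).$$
If any such event occurs, then $j+|\mathcal P|\ge U$ at that point. There are $O(1)$ pairs $(j,\mathcal P)$, so (12) bounds the total cost by
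$$O\big(E\,Q^{-3^{-r}/2}B^5\log B\big).$$
Since $B=Q^{1/(K+5)}$, a sufficiently large fixed $K$ proves the theorem. ∎

### A.2 The lower bound

We use the notation of Section 4.

**Lemma 4 (The counter must finish).** *Let $\xi\in\mathbb R^N$ and let*
$$0\le\mu_i=O\big(\lambda(1+\|\xi\|_\infty)^4(1+\|\xi\|^2)\big).$$
*If the vector with entries $f_i=\partial_iF(\xi)/w_{k(i)}+\mu_i\xi_i$ has norm $o(\lambda)$, then $\xi_N=1+o(1)$.*

*Proof.* Differentiating (3) gives
$$\begin{aligned}f_i={}&4\xi_i^2(\xi_i-1)+8g_i\xi_i+16\theta_i\xi_i^3+16\theta_i'\xi_i(\xi_i^2-1)+\mu_i\xi_i\\&+2\lambda(\xi_i-\xi_{i-1})+2\lambda_i(\xi_i-\xi_{i+1}),\end{aligned}\tag{13}$$
where $0\le\lambda_i\le\lambda B$, $\lambda_N=0$, and
$$\theta_i=\frac1B\sum_{j:\,i\in\mathcal B(j)}\xi_j^2,\qquad\theta_i'=\frac1B\sum_{j:\,a(j)=i}\xi_j^2.$$

*Step 1: few variables are active.* Suppose $\|\xi\|_\infty>2$. At a coordinate of largest modulus, every nonzero term of (13) has the sign of $\xi_i$, so $|f_i|\ge16$. Hence $\|\xi\|_\infty\le2$ and $\theta_i'=O(n/B)=o(1)$.

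Call a node *high* if $\xi_i^2\ge1/2$. Call it *armed* if it has level $K$, or if its parent is the last high node of the parent's level. Each level has at most $n+1$ armed nodes. An unarmed node has $g_i\ge1/4$, because either its parent is not high or some node of $\mathcal B(i)$ is high.

For an unarmed node, the first line of (13) is $\xi_i$ times a coefficient of at least $-1+2-16\theta_i'\ge1/2$. Therefore
$$\|\xi_{\rm unarmed}\|=O\big(\lambda B(1+\|\xi\|)\big).$$
With $\nu=B^{-6}$, it follows that
$$\|\xi\|^2=O(n),\qquad\|\xi_{\rm unarmed}\|=O(\nu),\qquad\theta_i=o(1),\qquad\mu_i=O(\nu).$$
The second line of (13) is also $O(\nu)$.

*Step 2: each node is on or off.* We show by downward induction on the level that armed nodes have $g_i=O(\nu)$, and that each node satisfies either
$$\xi_i=1+O(\nu)\quad(\textit{on})\qquad\text{or}\qquad\xi_i=O(\sqrt\nu)\quad(\textit{off}).$$

At level $K$, we have $g_i=0$. At a lower level, an armed node has an on parent, and all nodes of $\mathcal B(i)$ are off. At most $n+1$ of these are armed, so $g_i=O(n\nu^2)=O(\nu)$.

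Unarmed nodes are off. For an armed node, (13) gives $\xi_i^2(\xi_i-1)=o(1)$, which leaves two cases.

- If $\xi_i=1+o(1)$, all nodes contributing to $\theta_i$ are unarmed. Then $\theta_i=O(\nu^2)$, and (13) gives $(\xi_i-1)(4+o(1))=O(\nu)$.
- If $\xi_i=o(1)$, its children are unarmed. Then $\theta_i'=O(\nu^2)$, and (13) gives $\xi_i^2(4+o(1))=O(\nu)$.

*Step 3: an armed node with an on predecessor is on.* The root counts as on. Suppose such a node $i$ were off. The first and third terms of (13) have a nonpositive sum, and $\xi_{i+1}\ge-O(\sqrt\nu)$. Thus
$$f_i\le-2\lambda+O\big(\nu^{3/2}+\lambda B\sqrt\nu\big)=-2\lambda+o(\lambda),$$
contrary to the hypothesis.

*Step 4: descent through the tree.* Suppose $N$ is off. Let $a_k$ be the last on node of level $k$, with $a_{K+1}$ the root. We show downward that each $a_k$ exists and is regular.

If $a_{k+1}$ is regular, its first child is on by Step 3. Hence $a_k$ exists and is a child of $a_{k+1}$. For $k=K$, it is not the carry child $N$. For $k<K$, if it were a carry node, its successor would be the next sibling of $a_{k+1}$. That sibling is armed and would be on, contradicting the choice of $a_{k+1}$.

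So $a_0$ is regular. Its next sibling is then on by Step 3, contradicting the choice of $a_0$. ∎

**Lemma 5 (Admissibility).** *The loss (6) has $\|\nabla^2\mathcal L\|_2\le C_0$ for a constant $C_0\ge1$, and its Hessian is $o(Q^{-2})$-Lipschitz. It is a strongly convex quadratic if $\rho=0$. On parameters whose layers have rank at most $r$, we have $\mathcal L(0)-\inf\mathcal L=o(E)$.*

*Proof.* Each variable occurs in $O(1)$ squares of $q_k$, so $w_kq_k$ has Hessian $O(\Lambda w_k)$ in the named variables. By (4), all these variables enter $W$ with a scale of at least $\sqrt{\Lambda w_k}$.

In each remaining square of (6), the coefficient is at most the squared scale of every variable involved. For the penalties this follows from (4), and for $\mathcal C$ from $m\le w_0/\Lambda^2$. This bounds the Hessian of the quadratic terms.

For unhosted levels, $\operatorname{tr}_\xi(z_kz_k^\top)=\|\xi^k\|^2$. The second and third derivatives of $\widehat q_k$ are therefore $O(\Lambda^3)$, independently of $\bar n$. In the coordinates $W$, those of $w_k\widehat q_k$ are $O(\Lambda^5/w_k)=O(1)$ and $O(\Lambda^6/w_k^2)=o(Q^{-2})$.

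Write each $\widehat q_k$ as $\Lambda^2\|z_k\|^2$ plus a compactly supported function of $z_k$. The remaining quadratic part of $\mathcal L$ is positive definite: its vanishing successively forces $Z$, $p$, $\xi$, and then $X,Y,S,y$ to vanish. This proves strong convexity when $\rho=0$. In all cases, it gives
$$\langle\nabla\mathcal L(W),W\rangle\ge c_1\|W\|^2-c_2\tag{14}$$
with positive constants depending on the instance.

Finally, $\mathcal L(0)=\sum_ls_l^2+\lambda w_K=O(E/\Lambda)$. On matrices of rank at most $r$, we have $|\operatorname{tr}_\xi Z|\le\sqrt r\,\|Z\|$. Hence $q_k\ge-O(1/\lambda)$ and $\mathcal L\ge-O(w_K/\lambda)=-o(E)$. ∎

Thus $\mathcal L/C_0$ is admissible. Its $1$-stationary points satisfy, with $C=8C_0$,
$$|\langle\nabla\mathcal L,\dot W\rangle|\le C\|\dot W\|\ \text{ for tangent }\dot W,\qquad\|\nabla_l\mathcal L\|_2\le C\big(1+\sigma_{r_l}(W_l)\big).\tag{15}$$

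**Lemma 6 (Reduction to the counter).** *For rank-one layers, every feasible point satisfying (15) has $\xi_N=1+o(1)$.*

*Proof.* In each test direction below, define $\dot y$ by linear interpolation of $\dot\xi$ along the links, with idle coordinates fixed. Whatever the value of $y$, the derivative of $\mathcal C$ then equals that of
$$\lambda\sum_iw_{k(i)}(\xi_i-\xi_{i-1})^2.$$
The contribution of $\dot y$ to $\|\dot W\|$ is $O(m\sqrt{w_0})\|\dot\xi^0\|=O(w_0/\Lambda)\|\dot\xi^0\|$.

For hosted levels put $\chi_k=1$. For unhosted levels put $X_k=Y_k=z_k$ and $Z_{kk}=z_kz_k^\top$, and read $S_l$ as $1$. Let $z=(z_0,\dots,z_K)$ and
$$\varrho_k^2=\|X_k-z_k\|^2+\|Y_k-z_k\|^2+\sum_{k(i)=k}\big(p_i-Z_{kk}[\xi_i,\xi_i]\big)^2+\|p^k_{\rm idle}\|^2.$$
We call the corresponding terms of the loss *stiff*. Their coefficients are at least $\chi_k\Lambda w_k$.

*Step 1: scaling the first row.* The first row $v$ of $W_l$ enters the loss only through $\|v-v^*\|^2$, where $v^*=(s_l,(\ell_kz_k)_{k\in I_l})$. Scaling this row is a tangent direction, so
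$$2|\langle v-v^*,v\rangle|\le C\|v\|.\tag{16}$$
Thus $\|v\|\le\|v^*\|+C$, and (4) gives $|S_l|=O(1+\|z\|/\Lambda)$.

*Step 2: scaling the levels.* Let $\xi^k$ grow at rate $1/w_k$ and $p^k$ at rate $2/w_k$. Give each coordinate of $X_k$ and $Y_k$ the rate of the corresponding coordinate of $z_k$. Give each entry of $Z_{kk'}$ the sum of its row and column rates, and keep $S_l$ fixed.

This scales the rows and columns of each layer, so it is tangent. The rates in $z_k$ lie between $1/(Bw_k)$ and $2/w_k$. By (4),
$$\|\dot W\|=O(\Lambda^{-1})\Big(\|z\|+\sum_{k\text{ hosted}}\Big(\varrho_k+\sum_{k'}\|Z_{kk'}\|\Big)\Big).$$

Before applying the cutoffs, the terms of the loss have the following derivatives.

- Each stiff residual is simply rescaled. Together, those of level $k$ contribute at least $2\Lambda\varrho_k^2/B$.
- Each penalty on $\|Z_{kk'}\|^2$ contributes at least $2B^{-9}\|Z_{kk'}\|^2$.
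- The trace term contributes at least $-\|Z_{kk}\|$, since $Z_{kk}$ has rank at most one.
- The two mixed squares in $q_k$ contribute constant multiples of $(a-b)(a-\vartheta b)$, where $|a|\le|\xi_i|$ and $1\le\vartheta\le2$. This is at least $-\xi_i^2$.
- The chain contributes at least $-O(1+\|z\|^2)$, and all other squares contribute nonnegative amounts.

For an unhosted level, we have $\dot\chi_k\le0$. Wherever $\dot\chi_k\ne0$, we also have $q_k=O(\Lambda B^{24})\le\Lambda^2\|z_k\|^2$. Differentiating the cutoff therefore contributes a nonnegative amount.

Apply (15) and absorb the linear terms by Young's inequality. This gives
$$\sum_k\Big[\chi_k\Big(\frac\Lambda B\varrho_k^2+B^{-9}\sum_{k'}\|Z_{kk'}\|^2\Big)+(1-\chi_k)\Lambda\|z_k\|^2\Big]=O(B^9+\|z\|^2).\tag{17}$$

*Step 3: an a priori bound.* Suppose $\|z\|\ge B^5$, and choose $k$ with $\|z_k\|^2\ge\|z\|^2/(K+1)$.

If $k$ is unhosted, (17) gives $\min\{B^{-9}\|z\|^4,\Lambda\|z\|^2\}=O(\|z\|^2)$, which is impossible. If $k$ is hosted, it gives $\varrho_k=o(\|z\|)$ and $\|Z_{kk}\|=O(B^{9/2}\|z\|)$. By (5) and Step 1,
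$$\|z\|^2=O(\|X_k\|\|Y_k\|)=O\big((1+\|z\|/\Lambda)B^{9/2}\|z\|\big),$$
which is again impossible.

Hence $\|z\|<B^5$, and all cutoffs equal one near the point. Moreover, (17) gives $\varrho_k=O(B^{-44})$ and $\|Z_{kk'}\|=O(B^{10})$.

It follows that $\|W_l\|\le s_l(|S_l|+o(1))$. The corner entry of $\nabla_l\mathcal L$ is $2s_l(S_l-1)$, so the second part of (15) gives $|S_l|=\Omega(1)$. Equation (16) gives $|S_l(S_l-1)|=O(1/s_l+\Lambda^{-2})$. Thus $S_l=1+O(\Lambda^{-2})$.

Let $\bar z_k$ be $z_k$ with each $p_i$ replaced by $\xi_i^2$ and the idle coordinates of $p$ replaced by zero. By (5),
$$z_k,X_k,Y_k=\bar z_k+O(B^{-39}),\qquad Z_{kk'}=\bar z_k\bar z_{k'}^\top+O(B^{-34}).\tag{18}$$

*Step 4: the reduced gradient.* Substituting these ideal values into (6), with $S_l=1$ and $y$ interpolated, gives the polynomial
$$\bar F=F+\tfrac59\sum_kw_k\|\xi^k_{\rm idle}\|^2+\lambda\sum_{k,k'}w_{\min(k,k')}\|\bar z_k\|^2\|\bar z_{k'}\|^2.$$
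The last sum runs over the pairs for which $Z_{kk'}$ is defined.

Fix a level $k$ and a unit vector $\dot\xi^k$. For the nodes of this level, put
$$\dot p_i=\dot\xi_i\,(X_k[\xi_i]+Y_k[\xi_i])/S_l.$$
Keep all other coordinates of $\xi$ and $p$, and all $S_l$, fixed. In each layer, set
$$\dot X_j=\dot Y_j=\dot z_j,\qquad\dot Z_{jj'}=(\dot z_jY_{j'}^\top+X_j\dot z_{j'}^\top)/S_l.$$
This direction is tangent, and the derivative of every stiff residual is exactly zero.

Only $z_k$ and $z_{k-1}$ vary. Hence $\|\dot W\|=O(B^{10}w_k/\Lambda)$, and every remaining term that varies has coefficient $O(w_k)$, once $\mathcal C$ is replaced as above. The variables and their variations have norm $O(B^{10})$ and differ from their ideal values by $O(B^{-34})$. The trace causes no dimensional factor, because the error in $\dot Z_{jj}$ has rank at most four. Therefore (15) implies
$$\|\nabla_{\xi^k}\bar F\|=O(w_kB^{-24}).$$

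The idle part of this gradient is $\xi^k_{\rm idle}$ times a coefficient of at least $w_k$. Thus $\|\xi^k_{\rm idle}\|\le1$. The derivative of the last sum in $\bar F$ with respect to $\xi_i$ is then $w_{k(i)}\mu_i\xi_i$, with $\mu_i$ as in Lemma 4. That lemma completes the proof. ∎

**Lemma 7 (Arbitrary ranks).** *Replace each layer by*
$$\widehat W_l=\begin{pmatrix}A_l&A_l'\\A_l''&W_l\end{pmatrix},\qquad\operatorname{rank}\widehat W_l\le r_l,$$
*where $A_l$ is square of order $r_l-1$. Add $\|A_l-hI\|^2+\|A_l'\|^2+\|A_l''\|^2$ to the loss. Initialize with $A_l=hI$ and everything else zero. Then the bounds of Lemma 5 persist, and for sufficiently large $h$, no feasible point satisfying (15) has $\xi_N=0$.*

*Proof.* The bounds of Lemma 5 persist because the added squares are nonnegative and vanish initially. We may assume $C_0\ge2$.

Suppose there are points satisfying (15) with $\xi_N=0$ along a sequence $h\to\infty$. In this proof, constants may depend on everything except $h$.

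Scale $W_0$ at rate one, and the lower rows and right columns of each layer at rate $1/2$. By (14) and (15), the quantities $W,A_l',A_l''$ are bounded. Hence $\sigma_{r_l}(\widehat W_l)=O(1)$, and (15) gives $A_l=hI+O(1)$.

The Schur complement $\widetilde W_l=W_l-A_l''A_l^{-1}A_l'$ has rank at most one and differs from $W_l$ by $O(1/h)$. Block elimination gives $\sigma_{r_l}(\widehat W_l)=(1+o(1))\|\widetilde W_l\|_2$. Every direction $\operatorname{diag}(0,M\widetilde W_l+\widetilde W_lM')$ is tangent at $\widehat W_l$, since it is the velocity of a curve of constant rank.

A subsequential limit of $W$ therefore has layers of rank at most one, satisfies (15) for (6), and has $\xi_N=0$. This contradicts Lemma 6. ∎

**Proof of Theorem 2.** Let an orthogonal matrix with columns $o_1,\dots,o_{\bar n}$ act on every copy of $\mathbb R^{\bar n}$, including the row and column blocks of the layers. This action preserves norms, singular values, tangent spaces and the initial point. The preceding lemmas therefore apply to every rotated loss.

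In a rotated loss, coordinate $t$ of a vector block $v$ becomes $\langle o_t,v\rangle$. Entry $(t,t')$ of an $\bar n\times\bar n$ block $M$ becomes $o_t^\top Mo_{t'}$. Call these quantities *features*, with times $t$ and $\max(t,t')$ respectively.

Write each idle squared norm as the full squared norm minus the squares of the non-idle coordinates. Then $\mathcal C$ and each $q_k$ consist of rotation-invariant terms and monomials of two kinds: a feature of time one, or a product of two features whose times differ by at most one. In particular, $Z[p_{a(i)},\xi_i]$ has the same time as $\xi_i$, and $Z[p_b,\xi_i]$ occurs only squared. All other terms of the loss, including the cutoffs, are invariant.

Consequently, if all features of time at least $t$ vanish at a query, its answer depends only on $o_1,\dots,o_t$. For unhosted levels, this follows by the chain rule.

After seeing query $t$, choose $o_t$ orthogonal to the earlier columns, to all vector blocks of the first $t$ queries, and to the row and column spaces of their matrix blocks. Each query imposes $O(\bar r)$ linear conditions, so a dimension $\bar n=O(\bar rT)$ suffices. Fix $\bar n$ first and then $h$. All answers are consistent with any orthonormal completion of $o_1,\dots,o_T$.

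If the method stops after fewer than $T$ queries, treat its output as query $T$. The output then has $\xi_N=0$, so it is not $1$-stationary for the rotated loss $\mathcal L/C_0$.

Finally, there are $n^{K+1}$ regular nodes of level zero, each followed by a link with $m$ segments. The choice of $K$ gives $B^{K+1}>E/(\Lambda^{12}u)$. Hence
$$T\ge mn^{K+1}\ge\frac{E}{\Lambda^{13}\sqrt u}\ge E^{1-1300\eta}\,Q^{-3^{-L}/2}.$$
Taking $\eta$ sufficiently small in terms of $\delta$ proves the theorem. ∎
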